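# A Short Convergence Proof for the SMO Algorithm for Least Squares SVMs

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Keerthi and Shevade proved that their SMO algorithm for Least Squares SVMs converges to the solution of the dual problem. This paper gives a proof of a few lines in the same setting: a positive semidefinite kernel, any $C>0$, a feasible starting point and exact arithmetic. The violation that the algorithm uses to choose its pair of variables is the maximum-norm residual of one fixed nonsingular linear system. It tends to zero because the dual objective is bounded above, and convergence follows on multiplying by the inverse matrix. The threshold parameter converges by the same argument.*

## 1 Introduction

The subject of this paper is the convergence of Sequential Minimal Optimization (SMO) for Least Squares SVMs (LS-SVMs). Suykens and Vandewalle (1999) introduced the LS-SVM classifier and reduced its training to a linear system. Keerthi and Shevade (2003) adapted the SMO algorithm of Platt (1998) to the dual problem. Their main theoretical result, Lemma 1 of their paper, says that the iterates converge to the dual solution. They prove it by extracting two nested subsequences from a compact level set. Other selection rules for LS-SVMs were later studied by Bo et al. (2007), López and Suykens (2011) and Shao et al. (2013).

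Two later approaches are close to ours. López and Dorronsoro (2012) simplified the convergence analysis of SMO for several SVM variants. They bound the gain of an unclipped step from below by a multiple of the squared violation, and then pass to limit points. Ramesh et al. (2023) obtained a linear rate for greedy two-coordinate updates under a sum constraint, using a Polyak–Łojasiewicz inequality in the 1-norm.

We keep the gain estimate and dispense with both the limit points and the Polyak–Łojasiewicz inequality. Although SMO updates only the multipliers, we attach a threshold to each iterate and substitute the pair into the LS-SVM linear system. The residual has exactly the size of the violation, and this finishes the proof. The ingredients are known: the gain formula is in Keerthi and Shevade's paper, and arguing through the residual is classical for Gauss–Southwell relaxation (see Frommer and Szyld, 2022, for a recent account). Our contribution is the short argument obtained by combining them.

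Section 2 states the problem and section 3 its optimality conditions. Section 4 describes the algorithm and proves convergence. These three sections use no outside results beyond elementary linear algebra. Section 5 compares the proof with earlier ones, section 6 treats the problem without a threshold, and section 7 concludes.

## 2 Problem Formulation

Let $(x_i,y_i)$, $i=1,\dots,m$, be training examples with real targets, where $m\ge2$. Let $k$ be a positive semidefinite kernel and let $C>0$. The matrix $\tilde K$ with entries
$$\tilde K_{ij}=k(x_i,x_j)+\delta_{ij}/C$$
is symmetric and positive definite. Write $y$ for the vector of targets, $e$ for the vector of ones and $e_i$ for the $i$-th unit vector. The LS-SVM dual problem is
$$\max\ f(\alpha)=y^T\alpha-\tfrac12\alpha^T\tilde K\alpha\qquad\text{s.t.}\quad e^T\alpha=0. \tag{2.1}$$
We call $\alpha$ *feasible* if $e^T\alpha=0$. With $F(\alpha)=\tilde K\alpha-y$, expanding the quadratic gives
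$$f(\alpha+u)=f(\alpha)-u^TF(\alpha)-\tfrac12u^T\tilde Ku. \tag{2.2}$$

## 3 Optimality Conditions for the Dual

The LS-SVM linear system for the multipliers $\alpha$ and the threshold $b$ is
$$M\begin{pmatrix}\alpha\\ b\end{pmatrix}=\begin{pmatrix}y\\0\end{pmatrix},\qquad M=\begin{pmatrix}\tilde K&-e\\ e^T&0\end{pmatrix}. \tag{3.1}$$
The matrix $M$ is nonsingular. Indeed, if $\tilde Ku=ce$ and $e^Tu=0$, then $u^T\tilde Ku=0$, so $u=0$ and hence $c=0$.

Let $(\alpha^\star,b^\star)$ solve (3.1), so that $\alpha^\star$ is feasible and $F(\alpha^\star)=b^\star e$. For feasible $\alpha$, (2.2) gives
$$f(\alpha)=f(\alpha^\star)-\tfrac12(\alpha-\alpha^\star)^T\tilde K(\alpha-\alpha^\star). \tag{3.2}$$
Thus $\alpha^\star$ is the unique solution of (2.1).

The algorithm monitors the quantities
$$b_{\rm up}(\alpha)=\max_iF_i(\alpha),\qquad b_{\rm low}(\alpha)=\min_iF_i(\alpha),\qquad \Delta(\alpha)=b_{\rm up}(\alpha)-b_{\rm low}(\alpha).$$
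We call $\Delta(\alpha)$ the *violation* at $\alpha$.

## 4 SMO Algorithm

**SMO Algorithm for (2.1)** (Keerthi and Shevade, 2003).

1. Take a feasible $\alpha^0$ and put $r=0$.
2. Stop if $\Delta(\alpha^r)=0$. Otherwise pick $i$ maximizing and $j$ minimizing the components of $F(\alpha^r)$, breaking ties arbitrarily, and put $d=e_j-e_i$.
3. Let $\alpha^{r+1}$ maximize $f$ on the line $\{\alpha^r+td:t\in\mathbb R\}$. Increase $r$ by one and return to step 2.

If the algorithm stops, we continue the sequence by repeating its last term. All iterates are feasible, since $e^Td=0$.

Write $\Delta_r=\Delta(\alpha^r)$, and let $D$ be the largest of the finitely many positive numbers $(e_j-e_i)^T\tilde K(e_j-e_i)$, $i\ne j$. By (2.2), moving from $\alpha^r$ to $\alpha^r+td$ increases $f$ by $t\Delta_r-\frac12t^2d^T\tilde Kd$. The maximum over $t$ is $\Delta_r^2/(2d^T\tilde Kd)$, so
$$f(\alpha^{r+1})-f(\alpha^r)\ \ge\ \frac{\Delta_r^2}{2D}. \tag{4.1}$$
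After a stop both sides are zero, so (4.1) holds for every $r$.

**Theorem 1.** *In the setting of section 2, for every feasible $\alpha^0$ and every way of breaking ties, $\alpha^r\to\alpha^\star$. Moreover, $b_{\rm low}(\alpha^r)$ and $b_{\rm up}(\alpha^r)$ both converge to $b^\star$.*

**Proof.** Since $f(\alpha^r)\le f(\alpha^\star)$, summing (4.1) shows that $\sum_r\Delta_r^2<\infty$. Hence $\Delta_r\to0$. Put $b^r=b_{\rm low}(\alpha^r)$. Every component of $F(\alpha^r)-b^re$ lies in $[0,\Delta_r]$, so
$$M\begin{pmatrix}\alpha^r\\ b^r\end{pmatrix}-\begin{pmatrix}y\\0\end{pmatrix}=\begin{pmatrix}F(\alpha^r)-b^re\\0\end{pmatrix}\longrightarrow0.$$
Multiplying by $M^{-1}$ gives $(\alpha^r,b^r)\to(\alpha^\star,b^\star)$. Finally, $b_{\rm up}(\alpha^r)=b^r+\Delta_r\to b^\star$. ■

The first assertion is Lemma 1 of Keerthi and Shevade. Their step 1 leaves the feasibility of $\alpha^0$ implicit, but it is necessary, because no step changes $e^T\alpha$. If $e^T\alpha^0=s$, replace the $0$ on the right of (3.1) by $s$. The same proof then shows convergence to the maximizer of $f$ on the hyperplane $e^T\alpha=s$.

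## 5 Comparison with Earlier Proofs

The proofs discussed here all begin with an estimate of the progress made in one step, such as (4.1). They differ in how they get from there to convergence of the iterates. In Theorem 1 this takes one multiplication by $M^{-1}$.

**Limit point arguments.** Keerthi and Shevade proceed as follows.

1. They bound the gain from below by the step length, to show that successive iterates approach each other.
2. They use compactness of a level set to obtain a convergent subsequence.
3. They pass to a further subsequence on which the selected pair is constant.
4. They split the violation into three terms, to show that it vanishes at the limit point.
5. They use strict convexity to return to the whole sequence.

None of these steps occurs in section 4.

López and Dorronsoro (2012) work with the violation directly, as we do. We follow the account of their argument in Torres-Barrán et al. (2020, Proposition 1). It covers box constraints, which we do not. Even when the parts concerning the box are removed, it requires bounded iterates, a convergent subsequence and a check that the limit is optimal. Uniqueness is then needed to recover the whole sequence. In our proof, boundedness of the iterates is never needed.

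**Contraction arguments.** These prove more than convergence, namely a linear rate. The price is a second estimate, which bounds the remaining error in terms of the violation.

Ramesh et al. (2023, Lemma 2.1 and Theorem 2.3) identify the greedy step with steepest descent in the 1-norm and apply a proximal Polyak–Łojasiewicz inequality. To deduce Lemma 1 from their theorem, one verifies that inequality by strong convexity and then converts convergence of function values into convergence of iterates. The analogous analyses of greedy Kaczmarz and Gauss–Southwell iterations use a Hoffman-type constant or a smallest eigenvalue (Nutini et al., 2016, section 4; Frommer and Szyld, 2022, Theorem 2).

Our proof has no second estimate. It uses only the nonsingularity of $M$, the fact that already gives existence of the solution in section 3. It does not supply an explicit rate.

This comparison is limited to the arguments just described. We have not examined the proofs in the three papers on other LS-SVM selection rules cited in section 1, and we claim no priority for so elementary an observation as the residual identity.

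## 6 The Problem without $b$

Keerthi and Shevade also consider maximizing $f$ without the equality constraint, and they indicate that their proof can be adapted to this case. Each step maximizes $f$ along one coordinate $i$ for which $F_i^2/\tilde K_{ii}$ is largest. Our argument applies with $\tilde K$ in place of $M$.

**Proposition 2.** *With $\tilde K$ as in section 2 and any $\alpha^0\in\mathbb R^m$, the iterates of this algorithm converge to $\tilde K^{-1}y$, the unique unconstrained maximizer of $f$.*

**Proof.** Since $F(\tilde K^{-1}y)=0$, (2.2) shows that $\tilde K^{-1}y$ is the unique maximizer. Again by (2.2), step $r$ increases $f$ by $\max_iF_i(\alpha^r)^2/(2\tilde K_{ii})$. These gains tend to zero because $f$ is bounded above. Hence $F(\alpha^r)\to0$, and $\alpha^r=\tilde K^{-1}(y+F(\alpha^r))\to\tilde K^{-1}y$. ■

## 7 Conclusion

Each SMO step for an LS-SVM gains at least a fixed multiple of the squared residual of the LS-SVM linear system. The total gain is finite and the system is nonsingular, so from any feasible starting point the multipliers and the threshold converge. The argument depends on the optimality conditions being linear equations, and it does not cover SVMs with box constraints.
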